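# The Cost of Computing STL-based Resilience: Algorithms and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Resilience Satisfaction Value (ReSV) of Chen, Lin, Smolka and Paoletti grades a signal against a resiliency specification by a Pareto front of recoverability-durability pairs. Their bound on the time needed to compute it has an exponent that grows with the nesting depth. We consider a discrete-time signal of length $n$ and a specification with $s$ symbols, where a time bound counts as one symbol. We first compute the ReSV in time $O(s^2n^{3/2}\log^2(sn))$. We then assume that satisfiability of polynomial-size branching programs admits no exponential speed-up over exhaustive search. Under this assumption, the exponent $3/2$ cannot be lowered, even at the price of a factor $2^{2^{2^{\delta s}}}$ for a certain constant $\delta>0$. This holds already for specifications with no *until* operator outside their atoms. For those specifications, we also give an algorithm that runs in time $2^{2^{2^{O(s)}}}n^{1+o(1)}$, so three exponentials is the right number.

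## 1 Introduction

A resilient system returns quickly to correct behavior after a fault, and then stays correct for a long time. These goals can conflict. Think of a drone that repeatedly drifts out of its corridor. One excursion is corrected at once but is soon followed by another, while a second is corrected slowly but for good. Neither episode is clearly worse. Chen et al. [1] therefore equip their *STL-based Resiliency Specifications* (SRSs), built on Signal Temporal Logic, with a set-valued semantics. This semantics, the ReSV, keeps all non-dominated recoverability-durability pairs.

We ask what it costs to keep the whole set. Ordinary STL robustness can be computed in time linear in the signal length $n$ [4]. For the ReSV, the bound in [1] is $O(mn^{2l+1}+n^{4L})$, where $m$ counts atoms and $l,L$ are the temporal nesting depths inside and outside the atoms. We know of no later improvement and of no lower bound.

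*Our Contributions.* Let $s$ be the size of the specification, and write $\exp_3(x)=2^{2^{2^x}}$. Call an SRS *until-free* if it combines its atoms using only $\neg,\wedge,\vee,\mathbf F,\mathbf G$. Every specification in the case studies of [1] is until-free.

1. The ReSV of any SRS can be computed in time $O(s^2n^{3/2}\log^2(sn))$ (Theorem 1).
2. Under a hardness hypothesis for branching-program satisfiability, there is a $\delta>0$ such that no algorithm runs in time $O(\exp_3(\delta s)\,n^{3/2-\varepsilon})$, for any $\varepsilon>0$ (Theorem 2). The hard specifications are until-free and have only $O(\log\log\log n)$ symbols.
3. The ReSV of an until-free SRS can be computed in time $\exp_3(O(s))\,n^{1+o(1)}$ (Theorem 3).

Under the hypothesis, $3/2$ is thus the optimal exponent for algorithms whose dependence on $s$ is polynomial, exponential or doubly exponential. For until-free specifications, a third exponential brings the exponent down to $1$.

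## 2 Preliminaries

We recall the definitions of [1]. A signal $\xi$ has time domain $\{0,\dots,n\}$, with $n\ge2$. For an STL formula $\varphi$, let

$$t_{rec}=\min(\{d\ge0:(\xi,t+d)\models\varphi\}\cup\{n-t\}),\qquad t'=t+t_{rec},$$
$$t_{dur}=\min(\{d\ge0:(\xi,t'+d)\not\models\varphi\}\cup\{n-t'\}).$$

The ReSV of the atom $R_{\alpha,\beta}(\varphi)$ at time $t$ is $\{(\alpha-t_{rec},\,t_{dur}-\beta)\}$.

The *level* of a pair $(x,y)$ is $\operatorname{sign}x+\operatorname{sign}y$. We have $p\succ_{re}q$ if $p$ has the higher level, or if the levels agree and $p$ Pareto-dominates $q$. This is a strict partial order. An *antichain* is a set of mutually non-dominated pairs. Its elements share one level, which we call its level.

The maximal and minimal elements of a finite set $X$ form $\max_{re}X$ and $\min_{re}X$. Omitting $\xi$, we write $r(\psi,t)$ for the ReSV, or *value*, of $\psi$ at time $t$:

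$$\begin{aligned}
r(\neg\psi,t)&=\{-p:p\in r(\psi,t)\},\\
r(\psi_1\wedge\psi_2,t)&=\min\nolimits_{re}\big(r(\psi_1,t)\cup r(\psi_2,t)\big),\\
r(\mathbf G_I\psi,t)&=\min\nolimits_{re}\textstyle\bigcup_{u\in t+I}r(\psi,u),\\
r(\psi_1\mathbf U_I\psi_2,t)&=\max\nolimits_{re}\textstyle\bigcup_{u\in t+I}\min\nolimits_{re}\Big(r(\psi_2,u)\cup\bigcup_{t\le u'<u}r(\psi_1,u')\Big).
\end{aligned}$$

The clauses for $\vee$ and $\mathbf F$ are those for $\wedge$ and $\mathbf G$, with $\max_{re}$ in place of $\min_{re}$. The inner range of *until* is printed in [1] as $[t,t+u)$. We read it as $[t,u)$, in agreement with the Boolean semantics. Negation reverses $\succ_{re}$, so De Morgan's laws hold.

**The computational problem.** Given $\psi$ and $\xi$, compute $r(\psi,0)$.

The *size* $s$ counts all symbols of $\psi$, including those inside atoms. Time bounds are part of the input, and each is one symbol. We use a RAM with $O(\log(sn))$-bit words, in which a time bound fits in a word and a predicate is evaluated in constant time.

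The *horizon* $h(\psi)$ is the largest sum of upper interval bounds on a path from the root to an atom. We assume $h(\psi)\le n$, after padding the signal if necessary. A subformula $\chi$ is evaluated on $[0,n-h(\chi)]$. Inside atoms, the last sample is repeated as needed, as in [1]. Standard Boolean monitoring and a backward scan give the values of all atoms at all times in $O(sn)$ steps. Logarithms are binary.

A *branching program* is a directed acyclic graph with a start node and an accepting sink. Each non-sink node reads one Boolean variable and has an outgoing edge for each of its two values.

**Hypothesis 1.** For every $\eta>0$ there is an integer $c$ such that satisfiability of branching programs with $\nu$ variables and $\nu^c$ nodes cannot be decided in time $O(2^{(1-\eta)\nu})$.

This is a polynomial-size version of the hypotheses studied in [7]. Formulas over $\wedge,\vee,\neg$ have branching programs of linear size. Hence Hypothesis 1 follows from the same statement for such formulas, or for CNFs of unrestricted width. It does not require bounded-width satisfiability to be hard.

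## 3 The Complexity of Resilience Satisfaction Values

### 3.1 An Algorithm for All Specifications

A durability of $d$ occupies $d$ samples, so a signal cannot exhibit many different durabilities after recovery.

**Lemma 1.** *The pairs taken by one atom over all times are covered by at most $\sqrt{2n}+2$ chains of $\succ_{re}$. Hence an ReSV of an SRS with $m$ atom occurrences has at most $m(\sqrt{2n}+2)$ elements.*

All lemmas are proved in Appendix A.

**Theorem 1 (Upper Bound).** *The ReSV of an SRS of size $s$ on a signal of length $n$ can be computed in time $O(s^2n^{3/2}\log^2(sn))$.*

The proof, in Appendix C, treats each chain separately as a problem about integers.

*Remark 1.* The lattice identities behind scalar monitors are not available here. If $\psi_1$ and $\psi_2$ have values $\{(-1,1)\}$ and $\{(-2,2)\}$, then the value of $\psi_1\wedge(\psi_1\vee\psi_2)$ contains both pairs. Even absorption fails.

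### 3.2 The Lower Bound

Points in well-separated parts of a Pareto front never interact. A front can therefore run about $\sqrt n$ computations side by side, each on its own input, while the signal supplies about $n$ instructions. The difficulty is to decode these instructions with a very small specification.

Our signals have Boolean components. Fix a positive multiple $n_1$ of $3$ and a set of points $\Omega\subseteq\{0,\dots,P\}^2$. Put

$$n_0=n_1+3(P+2)|\Omega|,\qquad n=5n_0.$$

We call $[0,n_1)$ the *program* and $[n_1,n_0)$ the *library*. We identify a point $(x,y)\in\Omega$ with the pair $(x-P-1,\,y+1)$. These pairs have level $0$, so on $\Omega$ the order $\succ_{re}$ is Pareto dominance.

**Lemma 2 (Gates and Constants).** *Each of the following is realized by an until-free SRS of constant size, using a constant number of new signal components.*

*(a) For a set $Z\subseteq[0,n_0)$ of multiples of $3$: a formula $\gamma_Z$ of horizon $0$ whose value at each $t\le4n_0$ has positive level if $t\in Z$, and negative level otherwise.*

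*(b) For a non-empty antichain $S\subseteq\Omega$: a formula $[S]$ of horizon $n_0$ whose value is $S$ at every program time.*

We write $\gamma^{(w)}$ for the gate of the program times divisible by $w$. A *step* replaces a formula $\chi$ by $\chi\wedge[S]$ or $\chi\vee[S]$. The corresponding steps *guarded* by $\gamma_Z$ are

$$\chi\wedge([S]\vee\neg\gamma_Z)\qquad\text{and}\qquad\chi\vee([S]\wedge\gamma_Z).$$

At a program time where $\chi$ has level $0$, a guarded step acts as the step if the time is in $Z$. Otherwise it does nothing.

**Definition 1 (Boxes).** A *box* of side $M$ is a translate of $\{0,\dots,M\}^2$ contained in $\Omega$. Inside a box we use local coordinates. Its *anchors* are $(0,M)$ and $(M,0)$, and its *interior* is $(0,M)\times(0,M)$. A sequence of boxes is *separated* if each lies strictly below and strictly to the right of the previous one.

Points of different separated boxes are incomparable, so $\min_{re}$ and $\max_{re}$ act box by box. Anchors are incomparable with interior points. We describe a step in one box, and perform it in all boxes at once by taking the union of the constants.

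**Lemma 3 (Clipping).** *Let $\rho=(x_0,x_1)\times(y_0,y_1)$, with integers $0<x_0<x_1<M$ and $0<y_0<y_1<M$. Three steps, depending only on $\rho$ and $M$, turn any antichain $X$ of interior points and anchors into $X\cap\rho$ together with both anchors.*

The next lemma is the core of the construction. Put $K_j=2^{2^j}$ and $\Delta_j=3\cdot2^j$. Let every program time divisible by $3$ carry a bit. The bits in $[t,t+\Delta_j)$ then *spell* a number below $K_j$, most significant bit first. A formula of size $O(j+1)$ can convert this number into a position in every box.

**Lemma 4 (Addressing).** *For each $j\ge0$ there are an integer $M_j\le K_j^3$ and integers $c_j(0),\dots,c_j(K_j-1)$ in $[1,M_j-3]$, increasing in steps of at least $2$, with the following property.*

*Suppose that $\Delta_j$ divides $n_1$. For any separated boxes of side $M_j$, there is an until-free SRS $\Pi_j$ of size $O(j+1)$ and horizon at most $n_0+\Delta_j$ such that, at every program time $t$ divisible by $\Delta_j$:*

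- *the value of $\Pi_j$ is contained in the boxes;*
- *in each box, it consists of the anchors and a non-empty set of interior points whose largest abscissa is $c_j(a)$, where $a$ is the number spelled in $[t,t+\Delta_j)$.*

To square the number of addresses, the proof runs $K_j+1$ copies of $\Pi_j$ in smaller boxes. One copy reads the first half of the address and selects one of the others, which read the second half. All these copies come from a single occurrence of $\Pi_j$.

A *layered formula* is an AND/OR tree with variables at its leaves and all leaves at the same depth. Gates at equal depth must have the same type and the same fan-in, which is at least $2$.

**Proposition 1.** *Let $\Theta$ be a layered formula of depth $D\ge1$ with $\Lambda$ leaves, over $d\ge4$ variables. Let $U\subseteq\{0,1\}^d$ have $k\ge1$ elements. In time $D(\Lambda+k^2)d^{O(1)}$ one can construct an until-free SRS $\psi$ of size $O(D+\log\log d)$, a signal of length $(\Lambda+k^2)d^{O(1)}$, and pairs $w_u$, such that for all $u\in U$,*

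$$w_u\in r(\psi,0)\iff\Theta(u)=1.$$

The proof is in Appendix B.

**Theorem 2 (Lower Bound).** *There is a constant $\delta>0$ with the following property. Suppose that, for some $0<\varepsilon<1/2$, the ReSV of until-free specifications can be computed in time $O(\exp_3(\delta s)\,n^{3/2-\varepsilon})$. Then, for every fixed $c$, satisfiability of branching programs with $\nu$ variables and $\nu^c$ nodes can be decided in time $2^{(1-2\varepsilon/3)\nu+o(\nu)}$. In particular, Hypothesis 1 fails.*

The proof is in Appendix C.

### 3.3 Three Exponentials Suffice without Until

Could a better addressing scheme give hard specifications of even smaller size? For until-free specifications it cannot.

**Theorem 3 (Almost Linear Time).** *The ReSV of an until-free SRS of size $s$ on a signal of length $n$ can be computed in time $\exp_3(O(s))\,n^{1+o(1)}$.*

The algorithm, given in Appendix C, never lists the intermediate fronts. It only asks for the two points of a front that are adjacent to a given line. One such question reduces to two rounds of questions about the operands, so $2^s$ rounds suffice in all. On a time interval $J$, these rounds reach doubly exponentially many positions that depend on the line. The answer is determined by their order relative to one another and to certain fixed positions. Only $\exp_3(O(s))|J|$ orders occur, and we store one answer for each.

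## 4 Related Work

The ReSV and its first algorithm are due to Chen et al. [1]. Their later work on control [2] optimizes a single atom, and so does not evaluate nested fronts. Zhang et al. [3] give a spatial analogue, with atoms evaluated over routes in a graph. Lemma 1 relies on time being linear and discrete, and we make no claim about that setting.

Pareto maxima of $k$ points in the plane can be found in time $O(k\log k)$ [5]. Maintaining them over a sliding window is the skyline problem studied in [6], which corresponds to a single $\mathbf F$ applied to an atom. Our lower bound comes from alternating maxima and minima.

Several ingredients of our reduction are borrowed. Splitting the variables and listing partial assignments follows Williams [8]. Basing polynomial lower bounds on branching programs follows Abboud et al. [7]. The depth reduction in the proof of Theorem 2 is Nepomnjaščiĭ's [9]. Using one occurrence of a subformula for two recursive calls goes back to Stockmeyer and Meyer [10].

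Frick and Grohe [11] use very succinct formulas to bound the parameter dependence of model checking from below. Abboud, Vassilevska Williams and Wang [12] show conditionally that a subquadratic algorithm for graph diameter must depend exponentially on treewidth. Theorems 2 and 3 are a result of that kind, with three exponentials. Conditional lower bounds for predictive monitoring of concurrent traces appear in [13].

## 5 Conclusion

The ReSV can be computed in time $n^{3/2}$, up to logarithmic factors and a factor quadratic in the specification. Under Hypothesis 1, a smaller exponent requires a triply exponential dependence on the specification. For until-free specifications, such a dependence already gives almost linear time. Theorem 1 and the lower bound apply to the full logic. We have not proved Theorem 3 for specifications with *until* outside their atoms, and leave that case open.

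## Appendix A: Proof of Lemmas

### Proof of Lemma 1

Pareto dominance implies $\succ_{re}$, because the sign function is monotone. So every horizontal or vertical line is a chain.

The pairs with $t_{rec}=0$ lie on one vertical line. If $t_{rec}>0$, then $t_{dur}$ is $0$ or the length of a maximal run of $\varphi$ in $[0,n)$. Runs are disjoint, so $j$ distinct lengths require $j(j+1)/2\le n$. The remaining pairs therefore lie on at most $\sqrt{2n}+1$ horizontal lines.

Every element of an ReSV comes from some atom occurrence, with a sign fixed by the negations above that occurrence. An antichain meets each chain at most once. ∎

### Proof of Lemma 2

(a) Let the component $\mu$ hold exactly on $Z$, and let $\mu'$ hold at $t$ exactly when $t+1\in Z$. Put

$$\gamma_Z=R_{1,1}(\mu)\wedge\neg R_{1,1}(\mu').$$

Neither component holds twice in a row, so $t_{dur}\le1$ throughout. Let $t\le4n_0\le n-2$. Either atom has value $\{(1,0)\}$ if its component holds at $t$. It has negative level if its component fails at both $t$ and $t+1$.

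If $t\in Z$, then $t+1,t+2\notin Z$, and both conjuncts have positive level. If $t+1\in Z$, the second conjunct has negative level. In the remaining case the first one does.

(b) Give each $(x,y)\in\Omega$ a library segment of length $3(P+2)$. On this segment, a component $\lambda$ consists of $P+1-x$ zeros, then $y+2$ ones, then zeros to the end. There is at least one final zero. At the start of the segment, $R_{0,1}(\lambda)$ has value $\{(x-P-1,y+1)\}$.

Let $Z$ consist of the starts of the segments of the points in $S$, and put

$$[S]=\mathbf F_{[0,n_0]}\big(\gamma_Z\wedge R_{0,1}(\lambda)\big).$$

From any program time, the window covers the library. Times in $Z$ contribute the points of $S$. All other times contribute pairs of negative level. The maximum is therefore $S$. ∎

### Proof of Lemma 3

Apply the following steps in order:

$$\wedge\,[\{(x_1,0),(0,y_1)\}],\qquad\vee\,[\{(x_0,M),(M,y_0)\}],\qquad\wedge\,[\{(0,M),(M,0)\}].$$

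The first deletes exactly the points with $x\ge x_1$ or $y\ge y_1$, including any anchors, and adds its own two points. The second deletes exactly the points with $x\le x_0$ or $y\le y_0$, including the two just added, and adds its own. The third replaces those two by the anchors and leaves interior points alone. ∎

### Proof of Lemma 4

*Base case.* Take $M_0=6$, $c_0(0)=1$ and $c_0(1)=3$. Let $Z$ be the set of times carrying the bit $1$, and put

$$\Pi_0=[\{(0,6),(1,1),(6,0)\}]\vee\big([\{(3,1)\}]\wedge\gamma_Z\big).$$

The only interior point is $(3,1)$ if the bit is $1$, and $(1,1)$ otherwise.

*Layout for the induction step.* Write $K,M,c$ for $K_j,M_j,c_j$. Put $L=M+1$ and

$$M_{j+1}=(K+4)L,\qquad c_{j+1}(aK+b)=(a+1)L+c(b)\quad(0\le a,b<K).$$

Since $K\ge2$, we have $M_{j+1}\le(K+4)(K^3+1)\le K^6=K_{j+1}^3$. The numbers $c_{j+1}$ have the required range and spacing.

In a box of side $M_{j+1}$, let the *cell* $\langle i,l\rangle$ be the sub-box $(iL,lL)+\{0,\dots,M\}^2$. For $1\le i,l\le K+3$, it lies in the interior of the box. Define

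$$B_i=\langle i+1,\,K+2-i\rangle\qquad(0\le i\le K).$$

Taken over all the given boxes, these cells are separated. Let $\Pi_j$ be the formula that the induction hypothesis provides for them.

Fix a program time $t$ divisible by $\Delta_{j+1}$. Let $a$ and $b$ be spelled by the two halves of $[t,t+\Delta_{j+1})$, so that the whole interval spells $aK+b$. Put $o=(K+1)L$, the left edge of $B_K$.

*Turning $a$ into a height.* Start with the value of $\Pi_j$ at time $t$. Apply Lemma 3 in the large box to clip it to the interior of $B_K$. The largest abscissa of an interior point is now $o+c(a)$. Then perform the following three steps, each followed by a clipping.

| Step | Points of the constant, $0\le i<K$ | Clip to | Surviving points |
|---|---|---|---|
| $\vee$ | $(o+c(i)+1,\ L+M-c(i))$ | interior of $\langle K+1,1\rangle$ | $i\ge a$ |
| $\wedge$ | $(o+c(i),\ (K+3)L+M-c(i))$ | interior of $\langle K+1,K+3\rangle$ | $i\le a$ |
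| $\vee$ | $(o+c(i)+1,\ (K+2-i)L)$ | $(o,o+M)\times(2L,(K+3)L)$ | $i\ge a$ |

Each constant is an antichain. Each rectangle contains that constant and none of the interior points present just before the step.

In the first and third rows, the new points are lower than all current interior points, whose largest abscissa is $o+c(a)$. So point $i$ is deleted exactly when $c(i)+1\le c(a)$.

In the second row, the new points are higher than all current interior points, whose least abscissa is $o+c(a)+1$. So point $i$ is deleted exactly when $c(i)\ge c(a)+1$. This verifies the last column.

Call the final value $Y$. Its interior points lie to the right of $B_0,\dots,B_{K-1}$. Their largest ordinate is $(K+2-a)L$, the bottom edge of $B_a$.

*Selecting $B_a$.* Let $\Phi$ be $\Pi_j$ followed by all the steps above, including those of the clippings, each guarded by $\gamma^{(\Delta_{j+1})}$. Then $r(\Phi,t)=Y$, whereas $r(\Phi,t+\Delta_j)=r(\Pi_j,t+\Delta_j)$. Let $\Pi_{j+1}$ be

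$$\mathbf F_{[0,\Delta_j]}\big(\gamma^{(\Delta_j)}\wedge\Phi\big)$$

followed by clipping to $(1,o)\times(1,(K+3)L)$.

At time $t$, only the two endpoints of the window contribute pairs of non-negative level. The value before the last clipping is thus $\max_{re}(Y\cup r(\Pi_j,t+\Delta_j))$.

Within $B_0,\dots,B_{K-1}$, this maximum deletes exactly the points of ordinate at most $(K+2-a)L$. These are all the points in cells $B_i$ with $i>a$, and the lower right anchor of $B_a$. The last clipping keeps what remains in $B_0,\dots,B_{K-1}$, and removes all other interior points.

The rightmost remaining interior point is therefore the rightmost interior point of $B_a$. By the induction hypothesis at time $t+\Delta_j$, its abscissa is $(a+1)L+c(b)=c_{j+1}(aK+b)$.

Finally, $\Pi_{j+1}$ contains $\Pi_j$ once, together with a constant number of other symbols. Its horizon is at most $n_0+2\Delta_j=n_0+\Delta_{j+1}$. ∎

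## Appendix B: Proof of Proposition 1

*Layout.* Let $e=\lceil\log\log d\rceil$, so that $d\le K_e\le d^2$. Write $M=M_e\le d^6$, $c=c_e$ and $L=M+1$. Give each $u\in U$ a box of side $4L$. These boxes can be placed, separated, in $\{0,\dots,P\}^2$ with $P=k(4L+1)$. Let $\Omega$ be their union.

The program has length $n_1=\Lambda\Delta_e$. It spells the indices of the variables at the leaves of $\Theta$, from left to right. Thus $n=(\Lambda+k^2)d^{O(1)}$.

Define cells as in Appendix A, and take $\Pi_e$ for the cells $\langle1,3\rangle$. In the box of $u$, define for $0\le i<d$

$$q_i=(L+c(i)+2,\ L+M-c(i)),\qquad p_i=(L+c(i)+1,\ 2L+M-c(i)),$$

and let $w_u=(L+M,\,2L+M)$. The point $w_u$ dominates every $p_i$. We use three antichains. In the box of $u$, the set $Q$ consists of all $q_i$, the set $H$ of the anchors and the $p_i$ with $u[i]=0$, and the set $W$ of $w_u$.

*Reading a variable.* Write $\operatorname{clip}_C$ for clipping to the interior of the cell $C$. Put

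$$A=\operatorname{clip}_{\langle1,3\rangle}(\Pi_e),\qquad B=\operatorname{clip}_{\langle1,1\rangle}(A\vee[Q]),$$
$$\Psi_0=\operatorname{clip}_{\langle1,2\rangle}\big((A\vee[H])\wedge B\big)\wedge[W].$$

Consider the starting time of a leaf with index $a$. The largest interior abscissa of $A$ is $L+c(a)$. So $B$ retains the $q_i$ with $i\ge a$, and its least interior abscissa is $L+c(a)+2$.

The disjunction with $A$ deletes exactly the $p_i$ with $i<a$. The conjunction with $B$ deletes exactly those with $i>a$. After clipping, the interior holds just $p_a$ if $u[a]=0$, and nothing otherwise.

Say that a box *shows true* if it holds just its anchors and $w_u$. Say that it *shows false* if it holds just its anchors and a non-empty set of points $p_i$. After the conjunction with $[W]$, the box of $u$ shows $u[a]$.

*Evaluating the gates.* The $p_i$ are mutually incomparable and all lie below $w_u$. Hence $\max_{re}$ and $\min_{re}$ of unions act as OR and AND on the truth values shown.

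Let $\tau_l$ be the length of program occupied by the leaves below a node of height $l$. Thus $\tau_0=\Delta_e$ and $\tau_D=n_1$. According as the gates of height $l$ are ORs or ANDs, put

$$\Psi_l=\mathbf F_{[0,\tau_l-1]}\big(\gamma^{(\tau_{l-1})}\wedge\Psi_{l-1}\big)\qquad\text{or}\qquad\Psi_l=\mathbf G_{[0,\tau_l-1]}\big(\neg\gamma^{(\tau_{l-1})}\vee\Psi_{l-1}\big).$$

At the starting time of a gate of height $l$, only the starting times of its children affect the result. By induction, $\Psi_l$ then shows, in the box of $u$, the value of that gate on $u$. So $\psi=\Psi_D$ satisfies the required equivalence.

Since $\sum_l\tau_l\le2n_1$, the horizon is at most $2n_1+\Delta_e+n_0\le4n_0$. Lemma 2(a) thus applies at every time visited. The formula contains $\Pi_e$ twice and has size $O(D+e)$. The signal has $O(D+e)$ explicitly described components, which can be written down within the stated time. ∎

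## Appendix C: Proof of Theorems

### Proof of Theorem 1

Let $V$ consist of all pairs taken by atoms, together with their negatives. Using Lemma 1, partition $V$ into $k=O(s\sqrt n)$ sorted chains. We tabulate the value of every subformula at every time, bottom-up, as a sorted list. It suffices to spend $O(kn\log^2(sn))$ time per operator.

Boolean operators cost $O(k\log k)$ per time point, by sorting and scanning. The operator $\mathbf F$ reduces to $\mathbf G$ by negation. This leaves $\mathbf G$ and $\mathbf U$.

*Encoding one chain.* Fix a chain $q_1\prec_{re}\dots\prec_{re}q_l$. Set $\sigma(q_j)=2j$. For $p$ outside the chain, set $\sigma(p)=2j-1$, where $j$ is least with $p\prec_{re}q_j$, or $j=l+1$ if there is none. Put $\sigma(X)=\min_{p\in X}\sigma(p)$ and $\sigma(\emptyset)=2l+1$.

We have $p\prec_{re}q_j$ exactly when $\sigma(p)<2j$. Therefore

$$\sigma(X\cup Y)=\min(\sigma(X),\sigma(Y)),\qquad q_j\in\min\nolimits_{re}X\iff\sigma(X)=2j.\tag{1}$$

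For a sorted antichain $X$, binary search decides whether $X$ contains $q_j$, and whether it contains a point below $q_j$. A further binary search over $j$ gives $\sigma(X)$ in time $O(\log^2(sn))$. By (1), a sliding-window minimum then finds this chain's contribution to $\mathbf G_I\chi$ at all times.

*Until.* For $\psi_1\mathbf U_{[a,b]}\psi_2$, let $f(u)=\sigma(r(\psi_1,u))$ and $g(u)=\sigma(r(\psi_2,u))$. Put $f_t(u)=\min_{t\le u'<u}f(u')$, with $f_t(t)=2l+1$.

Consider the union to which the outer $\max_{re}$ is applied. By (1), its highest element on our chain is encoded by the largest even number, if there is one, among

$$\min(g(u),f_t(u)),\qquad t+a\le u\le t+b.\tag{2}$$

Once this is known for every chain, the ReSV is $\max_{re}$ of at most $k$ candidates.

Define the *score* of an interval $J$ and a number $c$ as the largest even value of $\min(g(u),c)$ for $u\in J$. It equals $c$ if $c$ is even and $\max_Jg\ge c$. Otherwise it is the largest even $g(u)\le c$ with $u\in J$, or $-\infty$ if there is none. A range tree on $g$ gives any score in time $O(\log^2n)$.

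Sweep $t$ downwards. Keep on a stack a partition of the times $u\ge t$ into intervals on which the non-increasing function $f_t$ is constant. To pass from $t+1$ to $t$, merge the top intervals of value at least $f(t)$ into one interval of value $f(t)$. Then push $\{t\}$ with value $2l+1$. There are $O(n)$ stack operations in total.

Keep the scores of the stack entries in a range-maximum tree indexed by stack position. The window in (2) consists of a run of whole entries and at most two partial ones. So (2) is evaluated in time $O(\log^2n)$ for each $t$ and each chain, as required. ∎

### Proof of Theorem 2

Take a branching program with $\nu$ variables and $S=\nu^c$ nodes, where $\nu$ is large. Let $b=\lceil\sqrt\nu\,\rceil$.

For nodes $p,q$, let $E_0(p,q)$ say that $p=q$ or that the program moves from $p$ to $q$ in one step. This is a literal or a constant. Define

$$E_{i+1}(p,q)=\bigvee_{p=p_0,\,p_1,\dots,\,p_b=q}\ \ \bigwedge_{l<b}E_i(p_l,p_{l+1}).$$

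Then $E_i(p,q)$ says that $q$ is reached from $p$ within $b^i$ steps. Since $b^{2c}\ge S$, acceptance is expressed by $E_{2c}$. This tree has depth $4c$ and $(bS^{b-1})^{2c}=2^{o(\nu)}$ leaves.

Let $\Theta$ be the OR of its copies under all assignments to the last $\nu-\lceil\nu/3\rceil$ variables. Regard the remaining literals and the two constants as $d=2\lceil\nu/3\rceil+2$ variables. Then $\Theta$ is layered, with depth $4c+1$ and $2^{2\nu/3+o(\nu)}$ leaves.

Let $U$ consist of the $2^{\lceil\nu/3\rceil}$ vectors induced by assignments to the first $\lceil\nu/3\rceil$ variables. The branching program is satisfiable exactly when $\Theta(u)=1$ for some $u\in U$. By Proposition 1, this can be read off one ReSV, with

$$n=2^{2\nu/3+o(\nu)},\qquad s\le C(4c+1+\log\log d)\le2C\log\log\nu.$$

Here $C$ is an absolute constant, and the last inequality holds for large $\nu$. Take $\delta=1/(4C)$. Then

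$$\exp_3(\delta s)\le2^{2^{\sqrt{\log\nu}}}=2^{o(\nu)}.$$

The assumed algorithm thus runs in time $2^{(1-2\varepsilon/3)\nu+o(\nu)}$. Since $\varepsilon<1/2$, this bound also covers the construction. ∎

### Proof of Theorem 3

Push the negations down to the atoms. Each leaf now has a singleton value. Each internal node $v$ has at most two children, an interval $[a,b]$, and an operation $\mathrm{op}_v\in\{\min_{re},\max_{re}\}$, with

$$r(v,t)=\mathrm{op}_v\bigcup_{c\text{ child of }v}\ \bigcup_{u\in[t+a,t+b]}r(c,u).$$

Boolean nodes have $a=b=0$. For an interval $J$ in the time domain of $v$, define

$$A(v,J)=\mathrm{op}\bigcup_{t\in J}r(v,t),$$

where op is the operation of the parent of $v$, or $\max_{re}$ at the root. Thus $A(v,\{t\})=r(v,t)$. We freely use the identity $\mathrm{op}(X\cup\mathrm{op}\,Y)=\mathrm{op}(X\cup Y)$.

**Step 1: coordinates and probes.** The leaves take $N\le s(n+1)$ distinct pairs $(x,y)$. Order them lexicographically in two ways, by $(\text{level},x,y)$ and by $(\text{level},y,x)$. Then $p\succ_{re}q$ exactly when $p$ is later than $q$ in both orders.

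Give each pair $p$ coordinates $p_1,p_2\in\{\frac12,\frac32,\dots,N-\frac12\}$, increasing along the first order and decreasing along the second. Now

$$p\succ_{re}q\iff p_1>q_1\text{ and }p_2<q_2.$$

So antichains are sequences that increase in both coordinates. Add to each antichain the dummy points $(-\frac12,-\frac12)$ and $(N+\frac12,N+\frac12)$, which are incomparable with all other points.

A *probe* $(i,z)$ has an axis $i\in\{1,2\}$ and a position $z\in\{0,\dots,N\}$. On an antichain, it finds the consecutive points $p,q$ with $p_i<z<q_i$, the *lower* and *upper neighbors*. It returns the four integers

$$p_1+\tfrac12,\qquad p_2+\tfrac12,\qquad q_1-\tfrac12,\qquad q_2-\tfrac12.$$

Each antichain thereby defines eight non-decreasing *probe maps* from $\{0,\dots,N\}$ to itself.

**Step 2: two rounds suffice.** Let $X=\max_{re}\bigcup_jY_j$, where the $Y_j$ are antichains. We answer the probe $(1,z)$ on $X$ as follows.

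First, probe every $Y_j$ at $(1,z)$, and choose the upper neighbor $q$ with least $q_2$. It has the least second coordinate among all points of the union whose first coordinate exceeds $z$. Hence it is maximal, and it is the upper neighbor in $X$.

The probe $(2,q_2-\frac12)$ has the same neighbors in $X$ as $(1,z)$. So, second, probe every $Y_j$ there, and choose the lower neighbor $p$ with greatest $p_1$. By the same argument, $p$ is the lower neighbor in $X$.

For a probe $(2,z)$, find $p$ first, and then probe at $(1,p_1+\frac12)$. For $\min_{re}$, exchange the axes. In every case there are two rounds, and all choices are made by comparing returned numbers. The second position and the outputs are themselves returned numbers.

**Step 3: contexts.** We assign to $(v,J)$ a *context*, which is a list of points and antichains. For a leaf, it consists of the points of $r(v,t)$ for $t\in J$. For an internal node, it contains the following for each child $c$:

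- the contexts of $(c,J+a)$ and $(c,J+b)$;
- the antichain $A(c,I)$, where $I=\{u:\max J+a<u<\min J+b\}$, if $I$ is non-empty.

By induction on the size of the subtree, a context has at most $3^s$ antichains and $3^s|J|$ points.

Let $\Gamma_0$ consist of $0$, $N$, and the numbers $p_i\pm\frac12$ for the points $p$ of the context. Let $\mathcal W$ be the set of words of length at most $2^s$ in the probe maps of its antichains. We regard each word as a composed map. Put $\Gamma=\{w(g):w\in\mathcal W,\ g\in\Gamma_0\}$. For a suitable $\kappa=2^{2^{O(s)}}$,

$$|\mathcal W|\le\kappa,\qquad|\Gamma|\le6\cdot3^s\kappa|J|.$$

*Claim.* A probe $(i,z)$ on $A(v,J)$ can be answered by a procedure that depends only on $v,J,i$ and the input instance, and that only compares numbers and applies probe maps of the context. Every number it handles is obtained as $w(z)$ or $w(g)$, with $w\in\mathcal W$ and $g\in\Gamma_0$.

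The procedure need not be efficient, since we use it only in the analysis. We first prove the claim for $r(v,t)$ with $t\in J$, using words of length at most $2^{\text{height}(v)}$.

At a leaf with point $p$, compare $z$ with $p_i-\frac12$ and return elements of $\Gamma_0$.

At an internal node, the window $[t+a,t+b]$ contains $I$, and the rest of it lies in $(J+a)\cup(J+b)$. So $r(v,t)$ is $\mathrm{op}_v$ of a union of sets of two kinds: context antichains $A(c,I)$, and values $r(c,u)$ covered by the induction hypothesis. Step 2 applies, and its two rounds at most double the word length.

One more use of Step 2 handles $A(v,J)$. Heights are less than $s$, so the claim follows.

**Step 4: keys.** The *key* of a probe $(i,z)$ at $(v,J)$ records:

- the axis $i$;
- the outcome ($<$, $=$ or $>$) of comparing $w(z)$ with $w'(z)$, for all $w,w'\in\mathcal W$;
- for each $w\in\mathcal W$, the element of $\Gamma$ equal to $w(z)$, or else the gap of $\Gamma$ that contains $w(z)$.

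Every $w$ is non-decreasing. As $z$ grows, the third item therefore changes at most $2\kappa|\Gamma|$ times. The number of keys is at most

$$2\cdot3^{\kappa^2}\big(2\kappa|\Gamma|+1\big)\le\exp_3(O(s))\,|J|.\tag{3}$$

If $(i,z)$ and $(i,z')$ have the same key, the procedure of the claim makes the same choices on both. Each of its four outputs is then either the same element of $\Gamma$ in both runs, or $w(z)$ and $w(z')$ for the same word $w$.

Knowing the answer at $z$, we can thus store each output as an element of $\Gamma$ if it is one, and otherwise as any word that produces it. This description is also correct at $z'$, because the key records all equalities among these numbers.

**Step 5: the algorithm.** A *dyadic* interval has the form $[j2^l,(j+1)2^l)$. For each node $v$ and each dyadic $J$ in its time domain, we keep the sorted set $\Gamma$ and a balanced search tree of keys.

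A *call* at $(v,J)$ answers a probe on $A(v,J)$. It computes the key and, if the key is present, evaluates the stored description. Otherwise a *miss* occurs. The answer is then computed as follows and stored.

- If $|J|>1$, apply Step 2 to the two halves of $J$. This makes four calls at $v$.
- If $J=\{t\}$ and $v$ is a leaf, answer directly.
- If $J=\{t\}$ and $v$ is internal, split $[t+a,t+b]$ into $O(\log n)$ dyadic intervals and apply Step 2. This makes $O(\log n)$ calls at children of $v$.

Computing a key takes at most $\kappa$ evaluations of probe maps, one for each non-empty word. Building $\Gamma$ takes at most $\kappa|\Gamma_0|$ evaluations. Each evaluation is a probe on some $A(c,I)$, where $c$ is a proper descendant of $v$. By dyadic splitting and Step 2, it costs $O(\log n)$ calls at $c$.

We build the sets $\Gamma$ bottom-up. Every recursive call moves to a proper descendant or halves the interval, so the algorithm terminates. It is correct by Steps 2 and 4. Finally, the $N+1$ probes $(1,z)$ at the root, with $J=\{0\}$, list $r(\psi,0)$.

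**Step 6: running time.** The dyadic intervals have total length $O(n\log n)$. By (3), some $T=\exp_3(O(s))\,n\log n$ bounds the total number of misses, of evaluations used to build the sets $\Gamma$, and of final probes.

Let $C_j$ count the calls at nodes of depth at most $j$. Then $C_0\le5T$. A call at depth at most $j+1$ is a final probe, or comes from building some $\Gamma$, from a miss at the same node, or from a call at depth at most $j$. Hence

$$C_{j+1}\le O(\kappa\log n)\,(C_j+T).$$

Apart from its recursive calls, a call takes $(\kappa\log n)^{O(1)}$ time. The total time is therefore $T\,(\kappa\log n)^{O(s)}$. Here $\kappa^{O(s)}=2^{2^{O(s)}}$, and

$$(\log n)^{O(s)}\le2^{O(s^2)+(\log\log n)^2}.$$

The total is $\exp_3(O(s))\,n^{1+o(1)}$. ∎
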